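# Tracking the Strongest Competitor: A Short Proof of the PRAM Reliability Theorem for Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the reliability of posterior-matching randomness modulation (PRAM), a scheme of Chen and Gündüz that embeds a message in the actions of a stochastic policy without changing their distribution. Their main theorem concerns a fixed finite message set and a finite Markov decision process. It assumes that the policy induces an irreducible chain and, at some state, randomizes among two or more actions with pairwise distinct transition laws. It concludes that the posterior of the transmitted message, if initially positive, tends to one almost surely. We give a shorter proof under the same assumptions. At every step, either the transmitted message or its strongest competitor is a most likely message, so the encoder keeps these two a fixed distance apart. This observation yields a one-step contraction, from which a single supermartingale gives the theorem. The same contraction shows that, for a fixed message set, the error probability decays exponentially in the blocklength.

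## 1 Introduction

An agent following a stochastic policy has some freedom in how it realizes its random actions. Chen and Gündüz (2026) use this freedom to send a message to an observer who sees the states of a Markov decision process (MDP) and shares a source of randomness with the agent. They require the action distribution to be unchanged for every message, and call the problem *distribution-preserving implicit communication (DPIC)*. Their scheme, *posterior-matching randomness modulation (PRAM)*, represents the messages by arcs on a circle, with lengths equal to their posterior probabilities. The action is read from the midpoint of the transmitted message's arc after a random rotation.

Their main theorem states that PRAM is asymptotically reliable for finite state, action and message sets, under two assumptions. The state chain must be irreducible, and the policy must randomize at some state $s^*$ among actions with pairwise distinct transition laws. The difficulty is that the code changes with the posterior. Two neighboring messages with small posteriors have nearly the same midpoint. They almost always choose the same action, so a transition says little about which of them was sent.

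The original proof shows that every competitor nevertheless disagrees with the transmitted message at $s^*$ with positive frequency. Convergence of the likelihood ratios gives an eventual, path-dependent lower bound on the distance between midpoints. A continuity and compactness argument turns this into a lower bound on the probability of disagreement. The ergodic theorem and a martingale strong law then give the frequency bound. Finally, a second family of supermartingales and a summability argument show that the likelihood ratios vanish.

We show that it suffices to separate the transmitted message from its *currently strongest* competitor. With $M$ messages, one of these two has posterior at least $1/M$. Their midpoints are therefore at least $1/(2M)$ apart at all times. The strongest competitor also contributes the largest term to the sum of the square roots of the posterior odds against the transmitted message. Hence progress against this one competitor shrinks the whole sum, in expectation, by a fixed factor.

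The paper makes two contributions, both under the assumptions above. **(i)** We prove the reliability theorem from one contraction inequality. The frequency bound, the arguments leading to it and the summability step are no longer needed. **(ii)** We deduce from that inequality an explicit exponential error bound for a fixed message set.

## 2 Related Work

**Implicit communication.** The model, the scheme, and Theorems 1 and 2 below are due to Chen and Gündüz (2026). Theirs is the only earlier proof of Theorem 2 that we know. We retain, and rederive, three of its elementary ingredients: the update of a square-root likelihood ratio through the affinity of Bhattacharyya (1943), the affinity gap $\eta$, and the bound on the distance between two midpoints by the average of their posteriors. Our addition is to apply the last bound to the strongest competitor and to track all competitors in one sum. This makes the constants deterministic and valid from the first step.

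**Feedback coding.** Posterior matching was introduced by Shayevitz and Feder (2011), and the random cyclic shift by Li and El Gamal (2015). The latter paper, Naghshvar et al. (2015), and Shayevitz and Feder (2016) give simplified analyses of variants of posterior matching. They treat memoryless channels, with encoders different from PRAM.

**Noisy search and adaptive testing.** Bounding the error by contracting a function of the posterior is an established method in noisy search (Burnashev and Zigangirov, 1974; Nowak, 2011). Attention to the hardest alternative goes back to Chernoff (1959), and attention to the two leading candidates underlies the sampling rules of Russo (2016). Rescaling a fractional power of the odds by the accumulated evidence is also standard. Tsiligkaridis (2026) does so for each competitor separately, obtaining error bounds in terms of the evidence collected against every competitor. We use the ideas of this literature but none of its theorems.

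**Notations.** We write $s^t=(s_1,\ldots,s_t)$, and similarly for other sequences. The random message is $\mathbf m$. The *circle* is $\mathbb R/\mathbb Z$, and the distance between two of its points is the length of the shorter arc joining them.

## 3 Problem Statement

### 3.1 System Model

The MDP has a finite state space $\mathcal S$, a finite action space $\mathcal A=\{1,\ldots,|\mathcal A|\}$ and a transition kernel $T$. Given everything up to and including the action $a_t$, the next state $s_{t+1}$ has law $T(\cdot|s_t,a_t)$. A stationary *reference policy* $\pi$ is prescribed, and it induces the state kernel
$$
P_\pi(s'|s)\triangleq\sum_a\pi(a|s)\,T(s'|s,a).
$$

The message $\mathbf m$ has an arbitrary prior $P_{\mathbf m}$ on $\mathcal M=\{0,\ldots,M-1\}$, where $M\ge2$. The initial state $s_1$ has an arbitrary law and is independent of $\mathbf m$. Both the agent and the observer see the states. At time $t$ they also both see $u_t\sim\mathrm{Unif}[0,1]$, which is independent of $(\mathbf m,s^t,u^{t-1})$.

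### 3.2 Problem Formulation

An encoder chooses $a_t$ as a function of $(\mathbf m,s^t,u^t)$. After $n$ steps, a decoder forms an estimate $\hat{\mathbf m}$ from $(s^{n+1},u^n)$. DPIC asks that the actions follow $\pi$ for each value of the message, and that the error probability
$$
P_e^{(n)}\triangleq P(\hat{\mathbf m}\ne\mathbf m)
$$
be small.

## 4 Distribution-Preserving Implicit Communication

We first recall PRAM and its preservation property, and then state the reliability results. The proofs are collected in Appendix A.

### 4.1 Coding Scheme

Both parties maintain the posterior $\rho_t(m)=P(\mathbf m=m\,|\,s^t,u^{t-1})$, starting from $\rho_1=P_{\mathbf m}$. Cut the circle into consecutive arcs of lengths $\rho_t(0),\ldots,\rho_t(M-1)$. The midpoint of arc $m$ and its rotated copy are
$$
x_t(m)\triangleq\sum_{i<m}\rho_t(i)+\tfrac12\rho_t(m),
\qquad
w_t(m)\triangleq[x_t(m)+u_t]\bmod 1 .
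$$
Message $m$ is assigned the action
$$
a_t(m)\triangleq\min\Big\{a\in\mathcal A:\ \sum_{a'\le a}\pi(a'|s_t)\ge w_t(m)\Big\}.
$$
Thus $a_t(m)=a$ exactly when $w_t(m)$ lies in an arc of length $\pi(a|s_t)$, and this arc is the same for all messages. The agent plays $a_t=a_t(\mathbf m)$, after which Bayes' rule gives
$$
\rho_{t+1}(m)=\frac{\rho_t(m)\,T(s_{t+1}|s_t,a_t(m))}{\sum_i\rho_t(i)\,T(s_{t+1}|s_t,a_t(i))}.
\tag{1}
$$
The decoder outputs a maximizer of $\rho_{n+1}$, breaking ties arbitrarily.

**Theorem 1** (Distribution Preservation; Chen and Gündüz, 2026). *Under PRAM, for every message $m$ of positive prior probability and every action $a$,*
$$
P(a_t=a\,|\,s^t,u^{t-1},\mathbf m=m)=\pi(a|s_t).
$$
*In particular, given $\mathbf m=m$, the states form a Markov chain with kernel $P_\pi$.*

*Proof.* See Appendix A.1. ∎

### 4.2 Reliability Analysis

We work under the two assumptions of Chen and Gündüz (2026).

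**Assumption 1.** *The kernel $P_\pi$ is irreducible.*

**Assumption 2.** *For some state $s^*$, the support $\mathcal A_*$ of $\pi(\cdot|s^*)$ has at least two elements, and the laws $T(\cdot|s^*,a)$, $a\in\mathcal A_*$, are pairwise distinct.*

They express distinctness as positivity of the Kullback–Leibler divergences, which is equivalent. Zero transition probabilities and periodic chains are allowed.

**Theorem 2** (Asymptotic Reliability; Chen and Gündüz, 2026). *Suppose that Assumptions 1 and 2 hold. If PRAM transmits a message $m^*$ with $P_{\mathbf m}(m^*)>0$, then*
$$
\rho_n(m^*)\to1\quad\text{almost surely as }n\to\infty .
$$
*Moreover, $P_e^{(n)}\to0$.*

*Proof.* See Appendix A.2. ∎

The condition $P_{\mathbf m}(m^*)>0$ is implicit in the original statement, since (1) keeps a zero posterior at zero.

Our proof uses two constants. Define the affinity
$$
V(s,a,a')\triangleq\sum_{s'}\sqrt{T(s'|s,a)\,T(s'|s,a')} .
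$$
By the Cauchy–Schwarz inequality, $V\le1$, with equality only if the two laws coincide. Assumption 2 therefore gives
$$
\eta\triangleq\min_{a,a'\in\mathcal A_*,\ a\ne a'}\big(1-V(s^*,a,a')\big)\in(0,1],
\qquad
p\triangleq\min_{a\in\mathcal A_*}\pi(a|s^*)\in(0,\tfrac12].
$$

Because these constants do not depend on the sample path, the proof also gives a finite-blocklength guarantee. Let $\beta$ be the minimum, over initial states, of the probability that the chain $P_\pi$ has $s^*$ among its first $|\mathcal S|$ states. A shortest path to $s^*$ repeats no state, so $\beta>0$ by Assumption 1.

**Corollary 1** (Exponential Error Bound). *Under Assumptions 1 and 2, for every prior on $\mathcal M$ and every $n\ge1$, PRAM satisfies*
$$
P_e^{(n)}\le\sqrt{M-1}\,\Big(1-\frac{\beta\eta p}{M^2}\Big)^{\frac12\lfloor n/|\mathcal S|\rfloor}.
$$

*Proof.* See Appendix A.3. ∎

## 5 Conclusion

Under Assumptions 1 and 2, the reliability of PRAM follows from a simple geometric fact: the transmitted message is never close to its strongest competitor. Each visit to $s^*$ therefore contracts a single potential in expectation, and recurrence completes the argument. The resulting exponent is of order $M^{-2}$. Our bound thus concerns a fixed message set, as does the original theorem, and does not establish a positive communication rate.

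## Appendix

## A Technical Proofs

We use two textbook facts (Durrett, 2019, Chapters 4 and 5). A nonnegative supermartingale converges almost surely to a finite limit. A finite irreducible Markov chain almost surely visits every state infinitely often.

Throughout, $\mathcal G_t\triangleq\sigma(s^t,u^{t-1})$. The posterior $\rho_t$ and the midpoints $x_t(m)$ are $\mathcal G_t$-measurable.

### A.1 Proof of Theorem 1

*Proof.* This is the usual inverse-transform argument. Given $\mathcal G_t$ and $\mathbf m=m$, the point $x_t(m)$ is fixed and $u_t$ is uniform. Hence $w_t(m)$ is uniform on the circle, and it falls in the arc of action $a$ with probability $\pi(a|s_t)$. Averaging $T(\cdot|s_t,a)$ over this action shows that $s_{t+1}$ has conditional law $P_\pi(\cdot|s_t)$. ∎

### A.2 Proof of Theorem 2

Let $\mathbb P$ and $\mathbb E$ denote probability and expectation given $\mathbf m=m^*$. Almost surely, each observed transition has positive probability under the action played, so (1) keeps $\rho_t(m^*)$ positive. We may therefore define
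$$
L_t(m)\triangleq\sqrt{\frac{\rho_t(m)}{\rho_t(m^*)}},
\qquad
W_t\triangleq\sum_{m\ne m^*}L_t(m),
\qquad
\gamma\triangleq1-\frac{\eta p}{M^2}\in(0,1).
$$

**Lemma 1.** *For every $t\ge1$, almost surely, $\ \mathbb E[W_{t+1}|\mathcal G_t]\le\gamma^{\mathbf 1\{s_t=s^*\}}\,W_t$.*

*Proof.* By (1),
$$
L_{t+1}(m)=L_t(m)\sqrt{\frac{T(s_{t+1}|s_t,a_t(m))}{T(s_{t+1}|s_t,a_t(m^*))}} .
$$
Given $\mathcal G_t$ and $u_t$, the state $s_{t+1}$ has law $T(\cdot|s_t,a_t(m^*))$. Summing over the support of this law gives
$$
\mathbb E[L_{t+1}(m)\,|\,\mathcal G_t,u_t]=L_t(m)\,V\big(s_t,a_t(m),a_t(m^*)\big)\le L_t(m).
\tag{2}
$$
This proves the lemma when $s_t\ne s^*$.

Now condition on $\mathcal G_t$ and suppose that $s_t=s^*$. Let $j$ be the *strongest competitor*, namely the first maximizer of $\rho_t$ on $\mathcal M\setminus\{m^*\}$. Then $L_t(j)\ge W_t/M$. Also, one of $j$ and $m^*$ maximizes $\rho_t$ on all of $\mathcal M$, so $\rho_t(j)+\rho_t(m^*)\ge1/M$. Either route around the circle from $x_t(j)$ to $x_t(m^*)$ covers half of arc $j$ and half of arc $m^*$. The distance $d$ between these midpoints thus satisfies
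$$
\frac1{2M}\le d\le\frac12 .
$$

Take an action of probability $p$ under $\pi(\cdot|s^*)$. The values of $u_t$ for which $j$ chooses it, and those for which $m^*$ chooses it, form two arcs of length $p$ offset by $d$. Up to endpoints and a rotation, they are $[0,p]$ and $[d,d+p]$ in some order, with no wraparound because $d+p\le1$. The interval $(0,\min\{p,d\})$ lies in the first arc and misses the second. Since $p\le\frac12$, we obtain
$$
\mathbb P\big(a_t(j)\ne a_t(m^*)\,\big|\,\mathcal G_t\big)\ge\min\Big\{p,\frac1{2M}\Big\}\ge\frac pM .
\tag{3}
$$

Both actions lie in $\mathcal A_*$ almost surely. When they differ, the factor $V$ in (2) for $m=j$ is therefore at most $1-\eta$. Summing (2) over $m\ne m^*$, averaging over $u_t$ and using (3) gives
$$
\mathbb E[W_{t+1}|\mathcal G_t]\le W_t-\eta\,\frac pM\,L_t(j)\le\gamma W_t . \qquad\blacksquare
$$

*Proof of Theorem 2.* Let $N_t\triangleq\sum_{k<t}\mathbf 1\{s_k=s^*\}$. Since $N_{t+1}$ is $\mathcal G_t$-measurable, Lemma 1 says that $\gamma^{-N_t}W_t$ is a nonnegative supermartingale, starting from the finite constant $W_1$. It therefore has a finite limit almost surely. By Theorem 1 and Assumption 1, $N_t\to\infty$ almost surely. Hence $W_t\to0$, and
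$$
1\le\frac1{\rho_t(m^*)}=1+\sum_{m\ne m^*}L_t(m)^2\le1+W_t^2\longrightarrow1\quad\text{a.s.}
$$
A decoding error requires $\rho_{n+1}(m^*)\le\frac12$, and the probability of this event tends to zero. Averaging over the finitely many messages gives $P_e^{(n)}\to0$. ∎

### A.3 Proof of Corollary 1

*Proof.* A decoding error implies $W_{n+1}\ge1$. The supermartingale above satisfies $\mathbb E[\gamma^{-N_{n+1}}W_{n+1}]\le W_1$, so the Markov and Cauchy–Schwarz inequalities give
$$
\mathbb P(\hat{\mathbf m}\ne m^*)\le\mathbb E\sqrt{W_{n+1}}\le\sqrt{W_1\,\mathbb E\big[\gamma^{N_{n+1}}\big]} .
\tag{4}
$$
The times $1,\ldots,n$ contain $\lfloor n/|\mathcal S|\rfloor$ disjoint blocks of $|\mathcal S|$ consecutive times. Given all states before a block, that block contains a visit to $s^*$ with probability at least $\beta$. Conditioning on the blocks in turn yields
$$
\mathbb E\big[\gamma^{N_{n+1}}\big]\le\big(1-\beta(1-\gamma)\big)^{\lfloor n/|\mathcal S|\rfloor}.
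$$
It remains to average (4) over $m^*\sim P_{\mathbf m}$. By Jensen's inequality and $\sqrt{xy}\le(x+y)/2$, the average of $\sqrt{W_1}$ is at most
$$
\Big(\sum_{m^*}\sum_{m\ne m^*}\sqrt{P_{\mathbf m}(m)\,P_{\mathbf m}(m^*)}\Big)^{1/2}\le\sqrt{M-1}.
$$
Substituting $1-\gamma=\eta p/M^2$ gives the stated bound. ∎
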